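# A critical cutoff for iterated deletion of influential observations in high dimensional regression using expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Removing influential observations changes the sample against which influence is measured, so detection procedures are often repeated. We ask what is left of an uncontaminated sample when the expectile-based Min and Max steps of Barry et al. (2021), or their leave-one-out counterpart, are run to convergence. We assume a unimodal response with a peak of order $\beta$, conditionally Gaussian predictors with bounded spectrum, $n\le p\le n^{O(1)}$, and expectile levels in $[1/4,3/4]$. There is an explicit critical cutoff $c^*$, which depends only on the levels. At cutoff $c^*+\Delta$, a fraction of order $\Delta^{1/\beta}$ survives. At $c^*$, and on an interval below it, the surviving fraction tends to zero. At $c^*$ the survivors concentrate at the mode of the response, within distance $O_P(n^{-1/(2\beta+1)})$ for the leave-one-out loop. For the symmetric leave-one-out loop and $\beta>1$, the critical number of survivors has exact order $n^{2\beta/(2\beta+1)}$, which is $n^{4/5}$ for Gaussian data. The transition comes from an extension of the Johnson–Rogers mean–mode inequality to the influence on an asymmetric correlation.

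## 1 Introduction

Data cleaning is rarely done once. After the flagged observations are removed, means and scales are recomputed, and observations that looked ordinary may now stand out. It is natural to continue until nothing more is flagged. One then needs to know whether the process stops before it has consumed the good observations.

In high dimensional regression, Zhao et al. (2013) measured the influence of an observation by its effect on the marginal correlations (HIM). Zhao et al. (2019) added random group deletion to deal with masking and swamping (MIP). Barry et al. (2020) centred the correlations at expectiles (asymHIM). Barry et al. (2021) combined these ideas in the RaMM algorithm, whose Min and Max steps they describe as being iterated until convergence. The limit theorems in these papers concern the statistics on a given sample, not the sequence of samples that the loop selects. Later work treats influence on model selection (Zhang et al., 2024) and on M-estimators (Cui, 2026).

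In fixed dimension, iterated outlier removal has been analysed through the Huber-skip estimator (Johansen and Nielsen, 2013, 2016). There the scale is corrected for truncation and deleted observations may return. RaMM does neither within its loop. It is closer to *sigma clipping*, which repeatedly discards values more than a fixed number of standard deviations from the mean. The constant $\sqrt3$ is special for that rule for an elementary reason: it is the half-width of a standardized uniform law. We know of no analysis of the sample dynamics at this constant, or of an analogue for expectiles.

We show that the loop has a critical cutoff and that this cutoff singles out the mode. Johnson and Rogers (1951) proved that the mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean. Theorem 1 extends this to the asymmetric influence measure: for levels in $[1/4,3/4]$, one constant separates the influence of the mode from that of the farthest point, for every unimodal law on a bounded interval. Under Conditions C1–C4 below, Theorem 2 turns this inequality into a phase transition for the loop. Theorem 3 shows that the critical HIM loop, at a peak of order $\beta>1$, is stopped by sampling noise when about $n^{2\beta/(2\beta+1)}$ observations remain.

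Section 2 gives the definitions and results, and Section 3 evaluates the cutoffs. Sections 4 and 5 discuss and conclude. The proofs are in the Supplement.

## 2 Models and Methods

**Notation.** We write $Q_S$ for the empirical law of the responses indexed by $S$. The *hull* of $S$ is the smallest interval containing them. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter $C$ denotes positive constants that do not depend on $n$ and may change between occurrences.

### 2.1 Expectile

Let $\psi_\tau(t)=|\tau-\mathbb 1(t\le0)|$. The expectile $\mu_\tau$ of $Y\sim Q$ solves $\mathbb E[\psi_\tau(Y-\mu_\tau)(Y-\mu_\tau)]=0$ (Newey and Powell, 1987). If $Q$ has mean $\mu$ and standard deviation $\sigma\in(0,\infty)$, put
$$
z=\frac{y-\mu}{\sigma},\qquad b=\frac{\mu_\tau-\mu}{\sigma},\qquad s(z)=\frac{\psi_\tau(z-b)}{\mathbb E\psi_\tau(Y-\mu_\tau)}-1 .
$$
The influence function of the standardized expectile $b$ is
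$$
g_Q(z)=s(z)(z-b)-\tfrac b2(z^2+1).
$$
Let $e$ and $u$ be the values of $b$ for the standard normal law $\Phi$ and for a uniform law. We use the constants
$$
u=\sqrt3\,\frac{\sqrt\tau-\sqrt{1-\tau}}{\sqrt\tau+\sqrt{1-\tau}},\qquad v=\frac{\int g_\Phi^2\,d\Phi}{(1+e^2)^2}.
$$

### 2.2 Asymmetric influence measure

The asymmetric correlation of two vectors is the cosine of the angle between them after each is centred at its empirical $\tau$-expectile. Let $\widehat\rho_{\tau A}\in\mathbb R^p$ contain the asymmetric correlations between the response and the $p$ predictors, computed from the observations in $A$ alone. For $k\notin A$, the scaled influence measure of Barry et al. (2021) is
$$
T_\tau(k,A)=(|A|+1)^2\,p^{-1}\|\widehat\rho_{\tau, A\cup\{k\}}-\widehat\rho_{\tau A}\|^2 .
$$
Lemma 3 approximates this statistic, on the sets that the loop selects, by
$$
G_\tau(y;Q)=\frac1{(1+e^2)(1+b^2)}\left[z^2+vb^2+\frac{e^2g_Q(z)^2}{(1+b^2)^2}\right].
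$$
Define
$$
c_\tau^*=\frac{3+vu^2}{(1+e^2)(1+u^2)} .
$$
For levels $\tau_1,\dots,\tau_q$, write $G=\sum_lG_{\tau_l}$ and $c^*=\sum_lc^*_{\tau_l}$.

**Theorem 1.** *Let $\tau\in[1/4,3/4]$, and let $Q$ have a unimodal density and finite variance.*

*(a) If $y_0$ is a mode, with standardized value $z_0$, then $z_0^2\le3$ and*
$$G_\tau(y_0;Q)\le c_\tau^*-\tfrac13(3-z_0^2).$$

*(b) If $Q$ is carried by a bounded interval and $y_1$ is the endpoint farther from the mean, with standardized value $z_1$, then $z_1^2\ge3$ and*
$$G_\tau(y_1;Q)\ge c_\tau^*+\tfrac13(z_1^2-3).$$

*Either of $z_0^2=3$ and $z_1^2=3$ forces $Q$ to be uniform.*

For $\tau=1/2$ we have $G_\tau=z^2$ and $c^*_\tau=3$, and (a) is the Johnson–Rogers inequality. At the population level, the cutoff $c^*$ therefore never removes the mode, and it always removes something unless the law is flat.

### 2.3 Iterated deletion procedure

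> **Algorithm 1: the RaMM loop run to convergence**
>
> **Input:** cutoffs $c$ and $c'\ge c/q$, a number of subsets $m$, and $\omega\in(0,1)$. Start from $S=\{1,\dots,n\}$ and repeat the following round.
>
> **Min step.** For each $k\in S$, draw independent uniform subsets $A_1,\dots,A_m$ of $S\setminus\{k\}$ of size $\lfloor|S|/2\rfloor$. Delete the $k$ with $\min_r\min_lT_{\tau_l}(k,A_r)>c'$. If there are more than $\lfloor\omega n\rfloor$, delete only that many, taking the largest statistics.
>
> **Max step.** Draw new subsets from the updated $S$. Delete every $k$ with $\max_r\sum_lT_{\tau_l}(k,A_r)>c$.

In the *leave-one-out loop*, a round is a single step that deletes every $k$ with $\sum_lT_{\tau_l}(k,S\setminus\{k\})>c$. Both loops stop when a round deletes nothing or fewer than four observations remain. We write $\widehat S$ for the last nonempty set.

The pseudo-code of Barry et al. (2021) also has a condition on the size of the clean set and a final validation step. We omit both in order to study convergence itself. We treat the cutoffs as numbers and do not rely on a chi-square limit. Our conditions are as follows.

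**C1.** The responses are i.i.d. with a continuous, positive, unimodal density $f$ on $\mathbb R$, with mode $y_0$ and all moments finite.

**C2.** For some $\beta>0$ and all $|t|\le1$, we have $C^{-1}|t|^\beta\le f(y_0)-f(y_0+t)\le C|t|^\beta$.

**C3.** Up to the location and scale of each predictor, $\boldsymbol x_i=\boldsymbol\lambda y_i+\boldsymbol\xi_i$. The $\boldsymbol\xi_i$ are i.i.d. $\mathcal N(0,\boldsymbol\Gamma)$ and independent of the responses. The matrix $\boldsymbol\Gamma$ has unit diagonal, and $\|\boldsymbol\lambda\|+\|\boldsymbol\Gamma\|\le C$.

**C4.** The levels are fixed in $[1/4,3/4]$, $n\le p\le n^C$, and $m\le n^C$.

A Gaussian linear model with unit noise variance satisfies C1–C3 with $\beta=2$ if its coefficient vector has bounded norm and its design covariance has eigenvalues bounded away from $0$ and $\infty$. This includes the clean simulation design of Barry et al. (2021).

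Let $\ell=1$ for the leave-one-out loop and $\ell=\log n$ for Algorithm 1, and set
$$h=(\ell/n)^{1/(2\beta+1)}.$$

**Theorem 2.** *Under C1–C4, the following hold for both loops.*

*(a) If $c$ is fixed in the nonempty interval $(7q/4,c^*)$, then $|\widehat S|/n\to0$ in probability.*

*(b) If $c=c^*+\Delta_n$ with $0\le\Delta_n\le C$, then*
$$
\max_{i\in\widehat S}|y_i-y_0|=O_P(\Delta_n^{1/\beta}+h),\qquad |\widehat S|/n=O_P(\Delta_n^{1/\beta}+h).
$$

*(c) If in (b) also $\Delta_n/h^\beta\to\infty$, there are constants $0<a<a'$ such that, with probability tending to one,*
$$
\{i:|y_i-y_0|\le a\Delta_n^{1/\beta}\}\subseteq\widehat S\subseteq\{i:|y_i-y_0|\le a'\Delta_n^{1/\beta}\}.
$$

At $c=c^*$, part (b) leaves open whether the loop halts at scale $h$ or continues down to a handful of observations. For HIM we can decide.

**Theorem 3.** *Assume C1–C4 with $\beta>1$. Run the leave-one-out loop with the single level $\tau=1/2$ and $c=3$. Then*
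$$
\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb P\Big(K^{-1}\le |\widehat S|\,n^{-2\beta/(2\beta+1)}\le K\Big)=1 .
$$

## 3 Numerical illustration

The formula gives $c^*_\tau\approx2.837$, $2.383$ and $2.076$ at $\tau=0.6$, $0.7$ and $0.75$, and $c^*_{1-\tau}=c^*_\tau$. Table 1 covers the five variants of Barry et al. (2021). Its last column applies Theorem 2 at the unadjusted 5% chi-square cutoffs, $c=7.81$ and $c'=3.84$. No simulation is involved.

**Table 1.** Critical cutoffs.

| Variant | Levels | $c^*$ | Surviving fraction as $n\to\infty$ |
|---|---|---|---|
| asymMIP₁ | 0.25, 0.5, 0.75 | 7.15 | bounded away from 0 |
| asymMIP₂ | 0.3, 0.5, 0.7 | 7.77 | bounded away from 0 |
| asymMIP₃ | 0.4, 0.5, 0.6 | 8.67 | tends to 0 |
| asymMIP₄ | 0.25, 0.5, 0.6 | 7.91 | tends to 0 |
| asymMIP₅ | 0.4, 0.5, 0.75 | 7.91 | tends to 0 |

Variants that performed alike in the original simulations thus fall on opposite sides of the transition. For HIM, the critical cutoff $3$ corresponds to a nominal level of 8.3%.

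## 4 Discussion

Barry et al. (2021) use Bonferroni cutoffs, which grow with the sample size and eventually exceed $c^*$. Our results give a reason for such an adjustment besides multiplicity: at a fixed nominal level, the converged loop can discard almost all of a clean sample.

At the critical cutoff, any response that survives the leave-one-out loop estimates the mode with error $O_P(n^{-1/(2\beta+1)})$. Arias-Castro et al. (2021) show that this order is minimax under a peak condition of the form C2, and they attain it adaptively with a multiscale histogram. Mode estimation by nested intervals goes back at least to Robertson and Cryer (1974); see also Bickel and Frühwirth (2006). Those methods prescribe how the window shrinks. The loop in Theorem 3 has no schedule and does not know $\beta$, yet it stops at a window of the optimal order.

We have not proved the lower bound of Theorem 3 for other levels, for $\beta\le1$, or for random subsets. Our results also do not cover strong common factors in the predictors, or implementations that standardize by a median and a robust scale.

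## 5 Conclusion

Under C1–C4, iterated influence deletion has a critical cutoff determined by the expectile levels alone. Slightly above it the loop keeps a neighbourhood of the mode, and slightly below it the loop keeps a vanishing fraction of the data. At the cutoff, iterated HIM keeps on the order of $n^{4/5}$ of $n$ Gaussian observations.

## Supplement: Proofs

### S1 The function $G_\tau$ and Theorem 1

**Lemma 1.** *Let $\tau\in[1/4,3/4]$, let $Q$ have positive finite variance, and write $g=g_Q$.*

*(a) Under $Q$, $\mathbb Eg=\mathbb Eg'=\mathbb E[zg']=0$. Each of $b^2$, $\mathbb Eg'^2$ and $v$ is at most $1/3$.*

*(b) If $|z|\le1$, then $G_\tau\le7/4<c^*_\tau$. On each of $\{z\ge1\}$ and $\{z\le-1\}$, $G_\tau$ increases in $|z|$ with slope at least $3/8$.*

*Proof.* By reflection take $\tau\ge1/2$, so that $b\ge0$. The variable $1+s$ has mean one and takes two values whose ratio is at most $3$. Hence $-2/3\le s\le2$ and $\mathbb Es^2\le\max_x(3x-1)(1-x)=1/3$. The expectile equation reads $\mathbb E[sz]=b$. Since $g'=s-bz$, the three identities follow, and $\mathbb Eg'^2=\mathbb Es^2-b^2$. The Gaussian Poincaré inequality gives $v\le1/3$.

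The product $s(z)(z-b)$ lies between $0$ and $2\max(1,|z|)$. For $|z|\le1$ this gives $|g|\le2$, and so $G_\tau\le(1+4e^2)/(1+e^2)\le7/4$. Also $u^2<1/4$, so $c^*_\tau\ge9/5$.

For $x=|z|\ge1$, the derivative of $g$ in $x$ is $\dot g=|s|-bx$. If $\dot g>0>g$, then $\dot g\le2$ and $g\ge bx(x-b)-b(x^2+1)/2\ge-b^2$. If $g>0>\dot g$, then $|g\dot g|\le x(2-bx/2)bx\le2x$. Thus $g\dot g\ge-2x$ in all cases. The slope of $G_\tau$ is therefore at least $\frac9{16}(2x-\frac43x)\ge\frac38$. ∎

**Proof of Theorem 1.** Take $\tau\ge1/2$, and let $Y\sim Q$ be standardized. The map $y\mapsto\psi_\tau(y-\theta)(y-\theta)$ is convex, so the expectile is monotone in the convex order, as is well known. Put $\Lambda(x,b)=(x+vb^2)/(1+b^2)$. Then
$$
\Lambda(3,u)-\Lambda(x,b)=\frac{(3-v)(1+b^2)-(x-v)(1+u^2)}{(1+u^2)(1+b^2)}. \tag{1}
$$
The numerator increases with $b^2$, and it equals $(3-x)(1+vu^2/3)$ at $b^2=u^2x/3$. The denominator is at most $16/9$.

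(a) By Khinchine's theorem (Dharmadhikari and Joag-Dev, 1988), $Y$ has the law of $z_0+UZ$, where $U$ is uniform on $(0,1)$ and independent of $Z$. The first two moments give $\mathbb EZ=-2z_0$ and $\operatorname{Var}Z=3-z_0^2$. Hence $z_0^2\le3$, with equality only for a uniform law.

The variable $\mathbb E[Y\mid U]=z_0(1-2U)$ is uniform on $[-|z_0|,|z_0|]$. Jensen's inequality therefore gives $b^2\ge u^2z_0^2/3$. By (1),
$$\Lambda(3,u)-\Lambda(z_0^2,b)\ge\tfrac9{16}(3-z_0^2).$$

It remains to bound $g(z_0)$. Integration in $U$ and Lemma 1(a) give
$$
\mathbb Eg(z_0+Z)=\mathbb E[g(Y)+(Y-z_0)g'(Y)]=0,\qquad \mathbb E[Zg'(Y)]=\mathbb Eg(z_0+Z)-g(z_0).
$$
Thus $g(z_0)=-\operatorname{Cov}(Z,g'(Y))$, and $g(z_0)^2\le(3-z_0^2)/3$ by Cauchy–Schwarz. Consequently
$$c^*_\tau-G_\tau(y_0;Q)\ge\tfrac34\left(\tfrac9{16}-\tfrac19\right)(3-z_0^2)\ge\tfrac13(3-z_0^2).$$

(b) The law $Q$ and the uniform law on $[-|z_1|,|z_1|]$ have the same mean. The set where the first density exceeds the second is an interval. Subtracting from any convex function its chord over this interval shows that $Q$ is below the uniform law in the convex order. Hence $z_1^2\ge3$, with equality only if the laws agree, and $b^2\le u^2z_1^2/3$. Apply (1) and drop the nonnegative term containing $g^2$. ∎

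### S2 Approximation on data-dependent sets

From now on $y_0=0$. Distances between laws are Kolmogorov distances.

**Lemma 2.** *Let $Q$ and $Q'$ be laws on an interval $I$ of length $w$, at distance at most $\varepsilon\le1/8$. Suppose that $Q(J)\le D|J|/w+\varepsilon$ for all intervals $J$, where $D\ge1$. Then both standard deviations are at least $w/(CD)$. At each $y\in I$, the values of $z$, $b$, $g(z)$ and $G_\tau$ under the two laws differ by at most $CD^C\varepsilon$.*

*Proof.* Take $I=[0,1]$. Both laws give mass at most $1/2$ to each interval of length $1/(8D)$, which bounds the variances below. By integration by parts, the first two moments and the expectile equations differ by $O(\varepsilon)$. The expectile equation has slope at least $1/4$ in absolute value, so the expectiles differ by $O(\varepsilon)$. The values of $\mathbb E\psi_\tau(Y-\mu_\tau)\ge1/4$ then differ by $O(D\varepsilon)$. The listed quantities are Lipschitz in these parameters with constant $CD^C$. ∎

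The *block* of an interval is the set of all indices whose responses lie in it. Call $S$ *$(D,w)$-regular* if its responses lie in an interval of length $w$ inside $[-D,D]$ and it contains a block of at least $nw/D$ indices.

**Lemma 3.** *Assume C1–C4. Fix $\theta>0$ and a sequence $D_n=n^{o(1)}$. With probability tending to one, the following holds for all $1\le D\le D_n$ and $w\ge n^{\theta-1}$. At every step whose current set $S$ is $(D,w)$-regular, every statistic computed satisfies*
$$
|T_\tau(k,A)-G_\tau(y_k;Q_S)|\le\eta:=CD^C\left(\sqrt{\frac{\ell}{nw}}+\frac{\log^2n}{\sqrt n}\right).
$$

*Proof.* Write $N=|A|$. We first collect four events, each of probability tending to one.

(i) By Bernstein's inequality on a quantile grid, every interval of $f$-probability $P$ contains between $nP/2-C\log n$ and $2nP+C\log n$ responses. Hence $nw/D\le|S|\le Cnw$. Moreover $Q_A$ is within $C\sqrt{\ell/N}$ of $Q_S$. This is immediate for leave-one-out sets. For random subsets it follows from Hoeffding's inequality for sampling without replacement, since only polynomially many are drawn. So Lemma 2 applies to $Q_S$ and $Q_A$, with $CD$ in place of $D$.

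(ii) We have $\max|\xi_{ij}|\le C\sqrt{\log n}$. After clipping the argument at this level, any product $\phi$ of two of the functions $1$, $x$, $g_\Phi(x)$ has Lipschitz constant $C\log^{3/2}n$. Gaussian concentration gives, for all $k$,
$$\Big|p^{-1}\sum_j\phi(\xi_{kj})-\int\phi\,d\Phi\Big|\le Cn^{-1/2}\log^2n.$$
In the same way, $p^{-1}\sum_j\xi_{kj}^8\le C$.

(iii) Condition on the responses and fix $A$. Let $d_j$ be the sum of the following terms:

- the distance between the empirical law of $(\xi_{ij})_{i\in A}$ and $\Phi$;
- the absolute errors in its mean, standard deviation and expectile;
- $|N^{-1}\sum_{i\in A}\xi_{ij}z_i|$, where the $z_i$ are the responses standardized on $A$.

Each term is sub-Gaussian on the scale $N^{-1/2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality, Gaussian concentration and the expectile equation. Thus $\mathbb E\exp(Nd_j^2/C)\le2$.

Chen et al. (2015, Theorem 1) prove the following. If standard Gaussian vectors $X_1,\dots,X_p$ are jointly Gaussian with joint covariance at most $\gamma$ times the identity, then $\mathbb E\prod_jF_j(X_j)\le\prod_j(\mathbb EF_j(X_j)^\gamma)^{1/\gamma}$ for nonnegative $F_j$. Apply this to the columns, with $\gamma=\|\boldsymbol\Gamma\|$. Since $p\ge n$, Markov's inequality gives $\mathbb P(N\sum_jd_j^2>Cp)\le4^{-n}$. Hence $p^{-1}\sum_jd_j^2\le C/N$ simultaneously for all $A$ with $N\ge2$.

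(iv) Consider any block of at least $n^{\theta/2}$ indices and any $i',j$. By Hoeffding's inequality and a union bound, at least half of the block has $|x_{ij}-x_{i'j}|>1/4$. The same then holds for a fraction $1/(CD)$ of $S$ and, by Hoeffding's inequality again, of $A$. Averaging over $i'\in A$ shows that every predictor has variance at least $1/(CD)$ on $A$.

Now fix a column $j$. If $\rho$ is the Pearson correlation and $a,b$ are the standardized expectiles of the predictor and the response, then
$$\rho_\tau=\frac{\rho+ab}{\sqrt{(1+a^2)(1+b^2)}}.$$
Move mass $t\in[0,1/(N+1)]$ from the empirical law on $A$ to observation $k$. The correlation is piecewise smooth in $t$, and
$$
(1-t)\frac{d\rho_\tau}{dt}=\frac{\tilde xz-\frac\rho2(\tilde x^2+z^2)+\frac{b-\rho a}{1+a^2}\,g_{P}(\tilde x)+\frac{a-\rho b}{1+b^2}\,g_{Q}(z)}{\sqrt{(1+a^2)(1+b^2)}}. \tag{2}
$$
Here $P,Q$ are the current marginals, and $\tilde x,z$ are the standardized coordinates of observation $k$. Let $\Psi(\xi_{kj})$ be the right side with $P=\Phi$, $Q=Q_S$, $\rho=0$ and $\tilde x=\xi_{kj}$.

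If $d_j+D|\lambda_j|\le1/10$, then (2), (i) and Lemma 2 show that $N+1$ times the change in $\rho_\tau$ differs from $\Psi(\xi_{kj})$ by at most
$$CD^C(1+\xi_{kj}^2)\big(d_j+|\lambda_j|+\sqrt{\ell/N}\big).$$
By (iii), the other columns form a fraction at most $CD^2/N$. On them, (ii) and (iv) bound both quantities by $CD^C\log n$. Cauchy–Schwarz now gives
$$\Big|T_\tau(k,A)-p^{-1}\sum_j\Psi(\xi_{kj})^2\Big|\le CD^C\sqrt{\ell/N}.$$
Finally, $1$, $x$ and $g_\Phi(x)$ are orthogonal under $\Phi$, by Lemma 1(a) and Gaussian integration by parts. Therefore $\int\Psi^2d\Phi=G_\tau(y_k;Q_S)$, and (ii) completes the proof. ∎

When Lemma 3 applies and $c-q\eta>7q/4$, Lemma 1(b) gives three properties of a step.

**(P1)** A deleted index $k$ has $G(y_k;Q_S)>c-q\eta$, and hence $|z_k|>1$. In particular, some index survives. For the Min step this uses $c'\ge c/q$.

**(P2)** If $k$ is deleted, so is every $i$ on the same side of the mean with $|z_i|>|z_k|+6\eta$, because its statistic is larger.

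**(P3)** A survivor $k$ of a Max or leave-one-out step has $G(y_k;Q_S)\le c+q\eta$.

Call $S$ an *$\varepsilon$-block* if, for each $i\notin S$, the responses in $S$ are either all at most $y_i+\varepsilon$ or all at least $y_i-\varepsilon$. Such a set contains the block of its hull shortened by $\varepsilon$ at both ends. By (P2), a step preserves this property if $6\eta\sigma\le\varepsilon$, where $\sigma$ is the standard deviation of $Q_S$.

### S3 Proof of Theorem 2

For an interval $I$, let $Q_I$ be the law $f$ conditioned on $I$.

**Lemma 4.** *For each $B$ there are $\kappa,\delta,C>0$ such that every interval $I\subseteq[-B,B]$ of length $w$ containing $0$ satisfies:*

*(a) $G(y;Q_I)\le c^*-\kappa w^\beta$ for $y\in I$ with $|y|\le\delta w$;*

*(b) $G(y;Q_I)\ge c^*+\kappa w^\beta$ at one endpoint;*

*(c) $G(y;Q_I)\le c^*+Cw^\beta$ throughout $I$.*

*Proof.* Rescale $I$ to an interval $[L,R]$ of unit length, and reflect so that $R\ge1/2$. The resulting density $f_I$ is bounded above and below, and $f_I(0)-f_I(x)\asymp w^\beta|x|^\beta$. Fix $\gamma\in(0,1/4)$ so small that $f_I(\gamma)-f_I(1/4)\ge w^\beta/C$.

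In Khinchine's representation about a mode $y$, the variable $y+Z$ has law $-(x-y)\,df_I(x)$. If $|y|\le\gamma/2$, this law puts mass at least $w^\beta/C$ on $[\gamma,1/4]$ and at least $1/C$ at $R$. Hence $\operatorname{Var}Z\ge w^\beta/C$.

For (a), take $\delta\le\gamma/2$. Raise the density to $f_I(0)$ on $I\cap[-\delta,\delta]$ and renormalize. Every point of that set is now a mode, and the variance bound still holds. Theorem 1(a) gives $G\le c^*-w^\beta/C$ there, with $C$ independent of $\delta$. By Lemma 2, the modification changes $G$ by at most $C\delta^{1+\beta}w^\beta$. Take $\delta$ small.

For (b), use the original density and $y=0$. Then $\mu=\mathbb EZ/2$ and $3\sigma^2=\mu^2+\operatorname{Var}Z$. Therefore
$$
\begin{aligned}
\sigma^2(z_1^2-3)&=\max\{R(R-\mathbb EZ),\,|L|(\mathbb EZ-L)\}-\operatorname{Var}Z\\
&\ge(R-\mathbb EZ)(\mathbb EZ-L)-\operatorname{Var}Z\\
&=\mathbb E[(R-Z)(Z-L)]\ge w^\beta/C.
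\end{aligned}
$$
The first inequality holds because either $\mathbb EZ-L\le R$ or $R-\mathbb EZ\le|L|$. Apply Theorem 1(b).

For (c), $Q_I$ is within $Cw^\beta$ of the uniform law, for which every point of $I$ is a mode. For small $w$, use Theorem 1(a) and Lemma 2. For the remaining $w$, it suffices that $G$ is bounded on $I$. ∎

**Part (a).** By C1, there is $D_n=n^{o(1)}$ with $\max|y_i|\le D_n$ with probability tending to one. Fix $\alpha>0$. An $n^{-1/3}$-block with at least $\alpha n$ elements is $(4D_n/\alpha,2D_n)$-regular, so Lemma 3 applies with $\eta=n^{-1/2+o(1)}$. By induction, every visited set with at least $\alpha n$ elements is such a block.

Suppose $|\widehat S|\ge\alpha n$. Its mean and variance are then bounded, so (P3) shows that its hull $I$ is bounded. The length of $I$ is bounded below, and $Q_{\widehat S}$ is within $o(1)$ of $Q_I$. By Theorem 1(b) and Lemma 2, an extreme observation of $\widehat S$ has $G\ge c^*-o(1)$. This contradicts (P3).

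**Parts (b) and (c).** We treat the first round separately, because the responses are not yet bounded.

*The first round.* At the first step, Lemma 3 applies as in part (a), and $G(\cdot;Q_S)\to G(\cdot;f)$ locally uniformly. Theorem 1 gives $G(0;f)<c^*$. By (P1) and (P2), the step leaves an $n^{-1/3}$-block containing the block of a fixed neighbourhood of $0$.

The same argument applies to the second step of Algorithm 1. If $I$ is the current hull, the uniform law of large numbers gives $G(\cdot;Q_S)-G(\cdot;Q_I)\to0$ locally uniformly. The intervals containing a fixed neighbourhood of $0$ form a compact family when infinite endpoints are allowed. So $G(0;Q_I)$ stays uniformly below $c^*$.

After the first round, $S$ therefore contains the block of a fixed neighbourhood of $0$. By (P3), its responses lie in a fixed interval $[-B,B]$. For any fixed $\varepsilon>0$ and large $n$, it also has the following property:

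$(*)$ For each deleted $i$, no surviving response on the same side of $0$ exceeds $|y_i|+\varepsilon|y_i|^{1+\beta}$ in absolute value.

*Later steps.* The largest error of the empirical measure over subintervals of $[-w,w]$ has second moment at most $Cw/n$. Apply Chebyshev's inequality and sum over $w=2^jh$. With probability at least $1-C/K_0^2$, this error is at most $K_0wh^\beta$ for all $w\ge h$. We work on that event.

Suppose $S$ satisfies $(*)$. Let $I$ be the smallest interval containing $0$ and the hull of $S$, and suppose its length is $w\ge Kh$. Deleted responses in $I$ lie within $\varepsilon w^{1+\beta}$ of an endpoint. Hence $S$ is regular with constant $D$, and $\eta\le Ch^\beta$. Also $Q_S$ is within $C(\varepsilon w^\beta+K_0h^\beta)$ of $Q_I$. Choose $\varepsilon$ small and then $K$ large. By Lemma 2,
$$
q\eta+\sup_{y\in I}|G(y;Q_S)-G(y;Q_I)|\le\kappa w^\beta/2. \tag{3}
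$$

By (P1), (3) and Lemma 4(a), a newly deleted $k$ has $|y_k|>\delta w$ and $G(y_k;Q_S)>G(0;Q_S)$. The monotonicity in Lemma 1(b) then forces $y_k$ and $z_k$ to have the same sign. For large $K$,
$$6\eta w\le CK^{-\beta}w^{1+\beta}\le\varepsilon|y_k|^{1+\beta}.$$
So (P2) shows that the step preserves $(*)$.

If moreover $\kappa w^\beta/2>\Delta_n$, the loop cannot stop at $S$. Indeed, the endpoint in Lemma 4(b) is not $0$, by Lemma 4(a), so it is a surviving response. By (3), it violates (P3).

The loop therefore reaches a nonempty set with $w\le\max\{Kh,(2\Delta_n/\kappa)^{1/\beta}\}$. Since $K_0$ is arbitrary, this proves the first bound in (b). The second follows from event (i) in the proof of Lemma 3.

For (c), note that (P1), (3) and Lemma 4(c) allow a deletion only if $w^\beta\ge\Delta_n/C$. A deleted response then has $|y_k|>\delta w\ge a\Delta_n^{1/\beta}$, for a small constant $a$. By induction, the block of $[-a\Delta_n^{1/\beta},a\Delta_n^{1/\beta}]$ survives, and this keeps $w\ge Kh$ throughout. The constants $a$ and $a'=(2/\kappa)^{1/\beta}$ do not depend on $K_0$, so the probability tends to one. ∎

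### S4 Proof of Theorem 3

The upper bound is Theorem 2(b). For the lower bound, we show that a local fluctuation of the responses can stop the loop at many scales. The loop chooses its windows from the data, but it sees their interior only through a few sums. This leaves enough randomness for such a fluctuation.

**Step 1: reduction to a flat density.** Since $\beta>1$, we can choose $\varepsilon_n=n^{-1/2+\theta}$ with $\theta>0$ so small that $\varphi=\varepsilon_n/h$ satisfies
$$
\varphi^2=o\big((nh)^{-1/2}\big). \tag{4}
$$
By Lemma 3, (P2) and induction, there is an event $\mathcal A$ of probability tending to one with the following property. Every visited set with hull length $w\ge h/\log n$ is an $\varepsilon_n$-block, and so is its successor. After the first step, such sets are regular with constant $D$.

By (P1), each of these later steps shortens the hull by at most a constant factor. When $w=O(h)$, the law $Q_S$ is within $o(1)$ of uniform, and the factor is $1-o(1)$.

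Put $w_j=8^{-j}h$, and say that *scale $j$ is reached* if the hull length is ever at most $w_j$. Let $E$ be the event that scale $j_0$ is reached and all hulls of length at most $h$ lie in $[-Kh,Kh]$. It suffices to prove, for each fixed $K$, that
$$
\lim_{j_0\to\infty}\limsup_{n\to\infty}\mathbb P(E)=0. \tag{5}
$$
Indeed, Theorem 2(b) makes the location requirement arbitrarily likely for large $K$. On $\mathcal A$, if scale $j_0$ is not reached, then $|\widehat S|\ge nw_{j_0}/C$.

Replace $f$ by its average on $[-(K+1)h,(K+1)h]$, keeping the law of the predictors given the responses. The chi-square divergences between the two densities are $O(h^{2\beta+1})=O(1/n)$ in both directions. By Cauchy–Schwarz, the probability of any event under one sample law is at most $C_K$ times the square root of its probability under the other. We may therefore prove (5) under the flattened law, for which $\mathbb P(\mathcal A)\to1$ still holds.

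**Step 2: what the past reveals.** For $1\le j\le j_0$, a *cell of scale $j$* is an interval $J\subseteq[-Kh,Kh]$ of length $w_j/2$ with endpoints in $(w_j/8)\mathbb Z$. The number of cells does not grow with $n$.

Consider the modified loop that never deletes a response in $J$. Let $E_J$ be the following event: when its hull first has length at most $w_j$, the hull extends beyond $J$ by an amount in $[w_j/8,w_j/4)$ on the left and by at least $w_j/8$ on the right.

On $\mathcal A\cap E_J$, the true and modified loops agree up to that time. Otherwise, at their first disagreement, (P2) would remove everything more than $\varepsilon_n$ beyond $J$ on one side, in both loops. Conversely, on $\mathcal A\cap E$, exactly one $E_J$ occurs at each scale $j\le j_0$, because the hull arrives there with length $(1-o(1))w_j$.

Let $\mathcal F_J$ be generated by the block of $J$, all observations outside it, and the sums over it of
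$$y_i,\quad y_i^2,\quad x_{ir},\quad x_{ir}^2,\quad x_{ir}y_i\qquad(1\le r\le p).$$
Pearson correlations depend on the block only through these sums and its size $N$. Hence $E_J\in\mathcal F_J$.

Given the responses, the joint law of the sums involving $x$ depends only on $N$, $\sum y_i$ and $\sum y_i^2$. This follows from the invariance of the Gaussian rows under orthogonal transformations fixing $(1,\dots,1)$. So, given $\mathcal F_J$, the responses in $J$ are i.i.d. uniform variables conditioned only on their sum and sum of squares.

Rescale $J$ to $[0,1]$, and let $\nu\asymp nw_j$ be its expected count. Let $W$ be the centred counting process of the responses on $[-1,2]$, divided by $\sqrt\nu$, with $W(0)=0$. Let $\mathbb B$ be the empirical bridge of the $N$ responses in $J$. On $[0,1]$,
$$W(t)=\sqrt{N/\nu}\,\mathbb B(t)+tW(1).$$
Given $N$, the two response sums are equivalent to $V=(\int\mathbb B\,dt,\int t\,\mathbb B\,dt)$. Call $J$ *calm* if $|W|\le M$ on $[-1,0]\cup[1,2]$ and $\|V\|_\infty\le3M$. This event belongs to $\mathcal F_J$. For large $n$, it is implied by $\sup|W|\le M$.

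**Step 3: half of the selected cells are calm.** Let $F_j(x)$ be the oscillation of the centred counts on $[x-2w_j,x+2w_j]$, divided by $\sqrt{nw_j}$. For fixed $j_0$, these variables converge jointly to their Brownian counterparts. In the limit, splitting the interval into annuli gives
$$F_j(x)\le\sum_{i\ge j}8^{-(i-j)/2}Z_i,$$
where the $Z_i$ are i.i.d. with Gaussian tails. In the resulting bound on $\sum_{j\le j_0}F_j(x)$, each coefficient is at most $2$ and the coefficients sum to at most $2j_0$. Thus $\mathbb E\exp\sum_{j\le j_0}F_j(x)\le\exp(Cj_0)$.

Take a union bound over the $CK8^{j_0}$ points of $(w_{j_0}/2)\mathbb Z\cap[-Kh,Kh]$. Outside an event of probability $CK\exp(-j_0)+o(1)$, all of them have $\sum_{j\le j_0}F_j(x)\le Cj_0$. On $\mathcal A\cap E$, one such point lies in the hull at scale $j_0$, and hence in all earlier hulls. Consequently, for a constant $M$ independent of $j_0$, at least half of the selected cells are calm. This gives
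$$
\sum_J\mathbb P(E_J,\ J\text{ calm})\ge\frac{j_0}2\big(\mathbb P(E)-CK\exp(-j_0)\big)-o(1). \tag{6}
$$

**Step 4: a barrier has positive conditional probability.** Say that $J$ has a *barrier* if
$$\mathbb B(2/3)>H,\qquad\mathbb B(1/3)<-H,\qquad\int_0^1|\mathbb B|\,dt<M'.$$
We claim that there is $M'$, depending only on $M$, such that for every $H$ and some $\pi=\pi(M,H)>0$,
$$
\mathbb P(E_J,\ J\text{ calm, barrier})\ge\pi\,\mathbb P(E_J,\ J\text{ calm})-o(1). \tag{7}
$$

First take a Brownian bridge. It is the sum of a linear function of $V$ and an independent Gaussian process. The support of that process consists of all continuous $\phi$ with $\phi(0)=\phi(1)=\int\phi=\int t\phi=0$. It contains functions with arbitrarily high peaks of the required signs and arbitrarily small $L^1$ norm. So for large $M'$, the barrier inequalities hold with margin $1$ with conditional probability at least $\pi$, uniformly over $\|V\|_\infty\le3M$.

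By Step 2, (7) follows once we know that $\mathbb E[\Theta(\mathbb B)\chi(V)]$ approaches its Brownian value as $N\to\infty$. We need this for each bounded Lipschitz functional $\Theta$, uniformly over measurable $\chi:\mathbb R^2\to[0,1]$.

To prove it, set aside a fraction $\alpha$ of the $N$ points. Removing their contribution from $\Theta(\mathbb B)$ costs $O(\sqrt\alpha)$ in mean. Their contribution to $V$ converges in total variation to a nondegenerate Gaussian vector. This follows from the local limit theorem for densities, because the characteristic function of $(U,U^2)$, for uniform $U$, is $O(\|t\|^{-1/2})$ and so has an integrable power. Integrating these points out replaces $\chi$ by a Gaussian smoothing, whose Lipschitz constant depends only on $\alpha$. Donsker's theorem now applies uniformly in $\chi$. The Brownian bridge has the same decomposition, and letting $\alpha\to0$ proves (7).

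**Step 5: a barrier stops the loop.** Suppose $\mathcal A\cap E_J$ occurs, and $J$ is calm and has a barrier. At a cost of $o(1)$ in probability, assume also that $\sup|W|\le\log n$. We show that, for large $H$, no response in $[1/3,2/3]$ is ever deleted.

Consider the first step that deletes one. By symmetry, suppose this response is above the mean. Let $S$ be the current set, with hull $[L,R]\subseteq[-1,2]$, and write $\Upsilon(S)=\mu+\sqrt3\sigma$ for the mean and standard deviation of $Q_S$. By (P1),
$$
\Upsilon(S)\le2/3+C_1\nu^{-1/2}, \tag{8}
$$
where $C_1$ does not depend on $j_0$ or $H$.

Since $Q_S$ is within $o(1)$ of uniform, (8) gives $R=2/3+o(1)$. Let $S'=\{i\in S:y_i\le2/3\}$. The responses in $S\setminus S'$ form a vanishing fraction of $S$ and lie $\sqrt3+o(1)$ standard deviations above the mean of $S'$. Adding them increases both the mean and the variance. Hence $\Upsilon(S)\ge\Upsilon(S')$.

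The set $S'$ is the block of $[L,2/3]$, except for $O(\nu\varphi)$ missing responses within $O(\varphi)$ of $L$. The influence function of $\mu+\sqrt3\sigma$ at the uniform law on $[0,1]$ is $\zeta(t)=3t^2-2t$. Because $\zeta(0)=0$, the missing responses contribute only $O(\varphi^2)$. A Taylor expansion in the first two moments gives
$$
\Upsilon(S')=\frac23+\nu^{-1/2}\int_L^{2/3}\zeta\Big(\frac{t-L}{2/3-L}\Big)\,dW(t)+O(\varphi^2).
$$
Integrate by parts, using $\zeta(1)=1$, $|\zeta'|\le4$ and $2/3-L\ge1/4$. The integral is at least
$$W(2/3)-16\int_{-1}^2|W|\,dt\ge H-C(M+M')-o(1).$$
By (4), this contradicts (8) once $H$ is large. The choice of $H$ does not depend on $j_0$.

The final hull therefore has length at least $(1-o(1))w_j/6>w_{j+1}$, so scale $j+1$ is not reached. It follows that the events on the left of (7) are disjoint over all cells, up to probability $o(1)$. Summing (7) and using (6) gives
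$$
\limsup_{n\to\infty}\mathbb P(E)\le\frac2{\pi j_0}+CK\exp(-j_0).
$$
This proves (5). ∎

## References

Arias-Castro, E., Qiao, W., and Zheng, L. (2021). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. arXiv:2104.07870.

Barry, A., Bhagwat, N., Misic, B., Poline, J.-B., and Greenwood, C. M. T. (2020). Asymmetric influence measure for high dimensional regression. *Communications in Statistics – Theory and Methods*.

Barry, A., Bhagwat, N., Misic, B., Poline, J.-B., and Greenwood, C. M. T. (2021). An algorithm-based multiple detection influence measure for high dimensional regression using expectile. arXiv:2105.12286.

Bickel, D. R. and Frühwirth, R. (2006). On a fast, robust estimator of the mode: comparisons to other robust estimators with applications. *Computational Statistics & Data Analysis*, 50:3500–3530.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689.

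Cui, H. (2026). Influence diagnostics in high-dimensional M-estimation: precise asymptotics. arXiv:2607.09250.

Dharmadhikari, S. and Joag-Dev, K. (1988). *Unimodality, Convexity, and Applications*. Academic Press.

Johansen, S. and Nielsen, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics*, 1:53–70.

Johansen, S. and Nielsen, B. (2016). Asymptotic theory of outlier detection algorithms for linear time series regression models. *Scandinavian Journal of Statistics*, 43:321–348.

Johnson, N. L. and Rogers, C. A. (1951). The moment problem for unimodal distributions. *Annals of Mathematical Statistics*, 22:433–439.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55:819–847.

Robertson, T. and Cryer, J. D. (1974). An iterative procedure for estimating the mode. *Journal of the American Statistical Association*, 69:1012–1016.

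Zhang, D., Asgharian, M., and Lindquist, M. A. (2024). Detection of multiple influential observations on model selection. arXiv:2412.02945.

Zhao, J., Leng, C., Li, L., and Wang, H. (2013). High-dimensional influence measure. *The Annals of Statistics*, 41:2639–2667.

Zhao, J., Liu, C., Niu, L., and Leng, C. (2019). Multiple influential point detection in high dimensional regression spaces. *Journal of the Royal Statistical Society, Series B*, 81:385–408.
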